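# Private Federated Learning Over Wireless: The Limit of Memoryless Gradient Uplinks and the Gain from a Jammer with Memory

Claude

*Autonomous unpublished manuscript*

**Abstract.** Over-the-air federated learning (OTA-FL) commonly obtains differential privacy (DP) from channel noise and jamming that are drawn afresh in every slot. We determine the best accuracy of such designs for Lipschitz, smooth, non-convex losses. We call an uplink memoryless if the signal received in a slot is an arbitrary random function of the sample gradients at the broadcast model and of the server's earlier observations. Consider $n$ samples, dimension $C\log^2n\le d\le n^2\varepsilon^2$, privacy parameters $\varepsilon\le1$ and $\delta\le n^{-2}$, and at most $\exp(cd/\log n)$ slots. We prove that every $(\varepsilon,\delta)$-DP memoryless scheme has worst-case expected gradient norm $\Omega(\nu^{1/2})$, where $\nu=\sqrt d/(n\varepsilon)$. Noisy gradient descent attains this rate up to a factor $\log^{1/4}(1/\delta)$. Hence no memoryless power control, clipping, subsampling, coding or noise design, combined with any processing at the server, improves the exponent. The bound extends to Upcycled-FL with exact proximal updates, linear aggregation and Gaussian jamming under the moments accountant. In contrast, given channel inversion and enough jamming power, a cooperative jammer that remembers its noise for one slot attains $O((\nu^2\log(1/\delta))^{1/3})$ while the clients send plain gradients.

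## I. Introduction

In OTA-FL, clients transmit simultaneously and a parameter server (PS) receives a noisy sum of their updates. The noise hides individual samples from the PS, but it also limits accuracy. Mao, Yin, Yener and Liu [1] manage this trade-off with three tools. A power control rule uses only the current iteration. A cooperative jammer (CJ) adds fresh noise when needed. Upcycling [2] lets the PS take extra steps without touching the data.

Their analysis gives an upper bound for one design. It leaves open how much can be gained from better rules of the same kind, and whether a jammer can offer anything beyond a lower signal-to-noise ratio. This paper answers both questions for gradient uplinks.

### A. Related Work

Private OTA-FL has been built on client noise [3], channel noise [4] and jamming [1]. For smooth non-convex losses, noisy gradient descent reaches gradient norm $\tilde O(\nu^{1/2})$ [5]. The rate $\tilde O(\nu^{2/3})$ is obtained in [6]–[8] by privatizing gradient differences or momentum. Reference [9] improves on it for $d<n\varepsilon$ with the exponential mechanism. The lower bound in [6] is of order $\nu$, so it does not show that these departures from noisy gradient descent are necessary.

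Noise correlated across iterations is used in [10], and [11] develops secure aggregation with secret state to support it. Reference [12] proves that it beats independent noise when both are added to stochastic gradient descent for linear regression. That comparison fixes the optimizer and the form of the mechanism.

Chain constructions give lower bounds for finding stationary points with exact [13] and stochastic [14] gradients. Exact-gradient lower bounds are now known in fixed dimension [15], [16]. In [14] an adversary chooses the noise, whereas a private system chooses its own. Locally private oracles are studied in [17]. The closest model to ours is the private proxy oracle of Menart and Nikolov [18]. They impose privacy on each call and bound the number of gradient evaluations for non-smooth convex losses.

### B. Contributions

Our main result, Theorem 3, is the lower bound $\Omega(\nu^{1/2})$ for all memoryless gradient uplinks, in the parameter range stated in the abstract. It assumes privacy only for the complete view of the PS, with no accounting method or per-slot budget. To our knowledge, it is the first proof that the exponent of noisy gradient descent is optimal in this class. Corollary 1 transfers the bound to the proximal updates and Gaussian jamming of [1], with any server rule in place of upcycling.

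Theorems 1 and 2 show that a CJ with one slot of memory reaches exponent $2/3$. This rate is known [6]–[8], and we use the estimator of [19]. Our observation is that the jammer can produce the effect of gradient differencing for clients that never compute a difference. With Theorem 3, this gives a polynomial separation between correlated and independent noise that holds against every optimizer.

The proof of Theorem 3 builds on chains [13], fingerprinting [20], [21] and the sparse vector technique [22]. Its new ingredient is Lemma 4. Along a chain of $T$ stages, the usual fingerprinting estimate allows one sample a total influence of order $\varepsilon\sqrt T$. We construct samples whose influence through a memoryless uplink is only of order $\varepsilon$.

### C. Organization

Section II gives the model. Section III presents the jamming designs and their privacy. Section IV contains the convergence rates and the converse. Section V concludes. Proofs are in Appendices A–F. Throughout, $c$ and $C$ denote positive absolute constants whose values may change.

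## II. System Model

### A. Federated Learning Model

The clients hold $n\ge2$ samples in total, divided among them arbitrarily. We identify sample $i$ with its loss $\ell_i:\mathbb R^d\to\mathbb R$. The global loss is $f=\frac1n\sum_i\ell_i$.

**Assumption 1.** Each $\ell_i$ belongs to the class $\mathcal L$ of differentiable functions with $\ell\ge0$, $\ell(0)\le1$, $\|\nabla\ell\|\le1$ and $1$-Lipschitz gradient.

The *error* of a scheme with output $\hat w$ is the supremum of $\mathbb E\|\nabla f(\hat w)\|$ over datasets in $\mathcal L^n$.

### B. Communication Model

Training takes $M$ slots. Let $y^0$ collect all data-independent randomness known to the PS, including its own coins and any known fading. In slot $t$, the PS broadcasts a model $w^t$ and receives $y^t$, which takes values in a standard Borel space. The model $w^t$ is any measurable function of $y^{0:t-1}$. The output is $\hat w=w^{M+1}$. Thus the PS has unlimited memory and computation.

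**Definition 1 (Memoryless scheme).** A scheme is memoryless if there are probability kernels $W_t$ such that, given the dataset and the past,
$$y^t\sim W_t\big(\cdot\mid\nabla\ell_1(w^t),\dots,\nabla\ell_n(w^t);\,y^{0:t-1}\big).\tag{1}$$

The kernel represents the clients, the CJ and the channel together. It may include:

- sample-wise or client-wise clipping, around any prediction supplied by the PS;
- power control that depends on the current gradients and fading;
- fresh secret subsampling, quantization, shuffling and coding;
- any bandwidth, any number of antennas, and fresh noise of any distribution.

The definition excludes secret state carried between slots. It also excludes other access to the losses, such as gradients at two models in one slot.

### C. Differential Privacy

The PS is honest but curious, and its view is $y^{0:M}$. Two datasets in $\mathcal L^n$ are neighbors if they differ in one sample.

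**Definition 2 ([22], [23]).** A scheme is $(\varepsilon,\delta)$-DP if the laws $P,P'$ of the view under any two neighbors satisfy $P(E)\le e^\varepsilon P'(E)+\delta$ for all events $E$. It is $\rho$-zero-concentrated DP ($\rho$-zCDP) if their Rényi divergence of each order $a>1$ is at most $a\rho$.

The moments accountant in [1] is a zCDP calculation. By [23], $\rho$-zCDP implies $(\rho+2\sqrt{\rho\log(1/\delta)},\delta)$-DP. For $\varepsilon\le1$ and $\delta\le1/e$, it therefore suffices to take
$$\rho=\frac{\varepsilon^2}{9\log(1/\delta)}.\tag{2}$$

## III. Cooperative Jamming With and Without Memory

### A. Jammer Design

In this section the clients send uncoded gradients. We assume that channel inversion succeeds, and we impose no power limit on the CJ. After scaling, the PS receives
$$y^t=\nabla f(w^t)+n_{CJ}^t+n_c^t,\qquad n_c^t\sim\mathcal N(0,\sigma_c^2I).$$
For a step size $\alpha\in(0,1]$, set
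$$S=\lceil\alpha^{-2}\rceil,\qquad L=\max\{1,\lceil d\sigma_c^2/\alpha^3\rceil\},\qquad\sigma^2=\frac{4SL}{n^2\rho}.$$

The PS starts from $w_0=w_1=0$ and $m_0=0$. In step $k=1,\dots,S$, it forms a gradient estimate $m_k$ and sets $w_{k+1}=w_k-\alpha m_k/\|m_k\|$, with $0/0=0$. It outputs $w_k$ for a uniformly random $k\in\{1,\dots,S\}$.

*Design 1 (no memory).* The PS broadcasts $w_k$ for $L$ slots. The CJ sends fresh $\mathcal N(0,\sigma^2I)$ noise in each. The estimate $m_k$ is the average received signal.

*Design 2 (one slot of memory).* The PS uses $L$ pairs of slots, broadcasting $w_{k-1}$ and then $w_k$ in each pair. For each pair, the CJ draws independent $n_1,n_2\sim\mathcal N(0,\sigma^2I)$. It sends $n_1$ in the first slot and $n_1+\alpha n_2$ in the second. With $\bar y_1$ and $\bar y_2$ the averages over first and second slots, the PS sets
$$m_k=\bar y_2+(1-\alpha)(m_{k-1}-\bar y_1).$$

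In both designs the CJ needs neither data nor the models, and the clients keep no state.

### B. Privacy Analysis

**Theorem 1.** Under Assumption 1, both designs are $\rho$-zCDP.

*Proof.* See Appendix A. ∎

## IV. Convergence Analysis

**Theorem 2 (Achievable rates).** Let Assumption 1 hold and let $d\le n^2\rho$. Take $\alpha=(d/(n^2\rho))^{1/4}$ in Design 1 and $\alpha=(d/(n^2\rho))^{1/3}$ in Design 2. Each design uses at most $2SL$ slots and has error at most $14\alpha$.

*Proof.* See Appendix A. ∎

**Theorem 3 (Converse for memoryless schemes).** There are absolute constants $c,C>0$ with the following property. Let Assumption 1 hold, let $d\ge C\log^2n$, and consider any memoryless scheme with $M\le\exp(cd/\log n)$ slots.

(a) If it is $(\varepsilon,\delta)$-DP with $\varepsilon\le1$, $d\le n^2\varepsilon^2$ and $\delta\le\min\{\varepsilon^2,c/n\}$, its error is at least
$$c\left(\frac{\sqrt d}{n\varepsilon}\right)^{1/2}.$$

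(b) If it is $\rho$-zCDP with $\rho\le1/(18\log n)$ and $d\le n^2\rho$, its error is at least $c\,(d/(n^2\rho))^{1/4}$.

*Proof.* See Appendices B–E. ∎

The other hypotheses in (a) make $\delta\le n^{-2}$ sufficient. Design 1 matches (b) up to a constant. Under (2), it matches (a) up to a factor $\log^{1/4}(1/\delta)$. For $\delta=n^{-2}$, Design 2 beats every scheme covered by (a) once $\nu\le c/\log^2n$.

The proof forces the PS to learn $T$ hidden directions in turn. Each direction appears as a small signal in the sample gradients, on top of a mask that is specific to the sample and $\sqrt T$ times larger. Subtracting gradients at nearby models would remove most of the mask, but a memoryless uplink cannot do this. The PS might instead spend some privacy on learning about the masks and send that knowledge back to the clients. We let the masks vary with the model and show that such knowledge cannot be useful in many stages.

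We next consider the proximal clients of [1]. Client $k$ has weight $p_k$ and average loss $f_k$, where $\sum_kp_k=1$. Its scaled update is
$$\Delta_k(w)=\mu\Big(w-\arg\min_x\big\{f_k(x)+\tfrac\mu2\|x-w\|^2\big\}\Big).$$

**Corollary 1 (Upcycled-FL with any server rule).** Fix $\mu\ge2$ and let $n,d,\rho,M$ be as in Theorem 3(b). Suppose that
$$y^t=\sum_kp_ka_{k,t}\Delta_k(w^t)+\mathcal N(0,\sigma_t^2I)$$
with fresh noise, where $a_{k,t}\in[0,1]$ and $\sigma_t>0$ are functions of $y^{0:t-1}$. Suppose also that the accountant's budget $\frac1{2n^2}\sum_t\sigma_t^{-2}\le\rho$ always holds. Then every server rule has error at least $c\,(d/(n^2\rho))^{1/4}$, even when all clients have the same loss.

*Proof.* See Appendix F. ∎

## V. Conclusion

For smooth non-convex losses in the range of Theorem 3, the optimal privacy-accuracy exponent of memoryless gradient uplinks is $1/2$. A jammer that reuses its noise in two consecutive slots achieves $2/3$. In particular, handing the jamming role to a new node in every slot, as suggested in [1], gives up this gain unless the nodes share secret randomness.

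The converse does not cover general multi-step local solvers. Some restriction on them is necessary, since clients that send gradient differences also reach $2/3$ [8]. Under higher-order smoothness, extrapolation at the server improves stochastic gradient methods [24], [25]. We leave the optimal memoryless exponent in that setting open.

## Appendix

### A. Proof of Theorems 1 and 2

A Gaussian mechanism with sensitivity $s$ and variance $\sigma^2$ is $s^2/(2\sigma^2)$-zCDP, and these parameters add under adaptive composition [23]. Channel noise is post-processing. A slot of Design 1 has sensitivity $2/n$, so the total is $\rho/2$.

In Design 2, a pair of slots before channel noise is equivalent to
$$\nabla f(w_{k-1})+n_1,\qquad\nabla f(w_k)-\nabla f(w_{k-1})+\alpha n_2.$$
Since $\|w_k-w_{k-1}\|\le\alpha$, the sensitivities are at most $2/n$ and $2\alpha/n$. The total is $4SL/(n^2\sigma^2)=\rho$. This proves Theorem 1.

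Let $e_k=m_k-\nabla f(w_k)$. As in [24], smoothness gives
$$f(w_{k+1})\le f(w_k)-\alpha\|\nabla f(w_k)\|+2\alpha\|e_k\|+\alpha^2/2.$$
Summing over $k$ bounds the error by $\frac32\alpha+\frac2S\sum_k\mathbb E\|e_k\|$.

In Design 1, $\mathbb E\|e_k\|^2=d(\sigma^2+\sigma_c^2)/L\le9\alpha^2$. In Design 2, $e_k$ equals $(1-\alpha)e_{k-1}$ plus fresh centered noise with second moment at most $2d(\alpha^2\sigma^2+\sigma_c^2)/L\le18\alpha^3$. Since $\|e_0\|\le1$, we obtain $\mathbb E\|e_k\|\le(1-\alpha)^k+5\alpha$. In both cases the average of $\mathbb E\|e_k\|$ is at most $6\alpha$. ∎

### B. The Hard Instance

In Appendices B–E we assume $\varepsilon\le1$, $C\log^2n\le d\le n^2\varepsilon^2$ and $\delta\le\min\{\varepsilon^2,c/n\}$. Both $d$ and $n$ are then large when $C$ is large. We use privacy only through the following property of neighboring laws:
$$P(E)\le eP'(E)+\delta\ \text{ for all }E,\qquad \mathsf H^2(P,P'):=\int(\sqrt{dP}-\sqrt{dP'})^2\le5\varepsilon^2.\tag{3}$$

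In case (a) of Theorem 3, densities $p\ge p'$ satisfy $(\sqrt p-\sqrt{p'})^2\le2(e^{\varepsilon/2}-1)^2p'+2(p-e^\varepsilon p')_+$. This and its symmetric version give $\mathsf H^2\le\varepsilon^2+4\delta$. In case (b), take $\varepsilon=\sqrt\rho$ and $\delta=n^{-2}$. The first part of (3) follows from (2), applied with privacy level $1$. The second follows because $\mathsf H^2$ is at most the Kullback–Leibler divergence.

**Blocks.** Let $T=2^H$ with $2\le T\le n$. We use the coordinates $x=\sqrt T\,w$ and split $x$ into $2H+1$ blocks. Each level $k=1,\dots,H$ has a *switch block* and an *exit block* of dimension $d_1=\lfloor d/(4H)\rfloor$. Level $0$ has only an exit block $x^0$, of dimension $d_0=d-2Hd_1\ge d/2$. Level $k$ has radius
$$R_k=\min\{(3/2)^k,\ \sqrt T\,(3/4)^{H-k}\}.$$
Since $2^k/R_k^2=\max\{(8/9)^k,(8/9)^{H-k}\}$, we have
$$R_0=1,\qquad R_H=\sqrt T,\qquad\tfrac43\le\frac{R_k}{R_{k-1}}\le\tfrac32,\qquad\sum_k\frac{2^k}{R_k^2}\le18.\tag{4}$$

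Fix a smooth function $r$ with $0\le r'\le1$, $r(a)=a$ for $a\le1/2$, and $r(a)=1$ for $a\ge2$. Define
$$\Pi(y)=r(\|y\|)\,y/\|y\|,\qquad\zeta(y)=\|y\|-r(\|y\|).$$
The map $\Pi$ is $1$-Lipschitz with values in the unit ball. The first and second derivatives of $\Pi$ and $\zeta$ are bounded by absolute constants.

A *key* $j$ is a vector $u_j$ with $\|u_j\|\le1$, attached to a block $y$ of some level $k$. Its *score* is $s_j(x)=\langle u_j,\Pi(y/R_k)\rangle$. A point $x$ *touches* the key if $s_j(x)\ge0.1$.

Fix smooth monotone cutoffs with values in $[0,1]$:

- $\chi=0$ on $(-\infty,0.2]$ and $\chi=1$ on $[0.3,\infty)$;
- $\chi_0=0$ on $(-\infty,0.1]$ and $\chi_0'\ge1$ on $[0.2,0.3]$;
- $\chi_-=1$ on $(-\infty,0.2]$ and $\chi_-=0$ on $[0.24,\infty)$;
- $\chi_+=0$ on $(-\infty,0.26]$ and $\chi_+=1$ on $[0.3,\infty)$.

**The tree.** A tree of level $0$ has potential $\Phi=0$ and one key on $x^0$. This key is called a *leaf* and is also the exit key of that tree.

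A tree of level $k$ has two subtrees of level $k-1$, which use the same blocks but separate keys. Let $\Phi',\Phi''$ be their potentials and $s',s''$ their exit scores. The tree adds a switch key and an exit key on the level-$k$ blocks, with scores $s_{\rm sw}$ and $s_{\rm ex}$. Its potential is
$$\begin{aligned}\Phi={}&(1-\chi(s_{\rm sw}))\big[\Phi'-R_k\chi(s')(1+s_{\rm sw})\big]\\&+\chi(s_{\rm sw})\big[\Phi''-R_k\chi(s'')(1+s_{\rm ex})-D_{k-1}-2R_k\big]-R_k\chi_0(s_{\rm sw}),\end{aligned}\tag{5}$$
where $D_0=0$ and $D_k=2D_{k-1}+5R_k\le15\cdot2^k$. By induction, $-D_k\le\Phi\le0$, and the second bracket never exceeds the first.

Order the keys recursively: first subtree, switch key, second subtree, exit key. The level-$H$ tree has keys $1,\dots,N$ with $N\le3T$. Let $\mathcal J$ be its set of $T$ leaves.

Let $\psi(x)\in[0,1]$ be a fixed smooth function of $\|x\|/\sqrt T$ that equals $1$ for $\|x\|\le5\sqrt T$ and $0$ for $\|x\|\ge6\sqrt T$. For a leaf $j$, let $\pi_j$ be $\psi$ times one factor for each ancestor. The factor is $\chi_-(s_{\rm sw})$ if $j$ lies in that ancestor's first subtree, and $\chi_+(s_{\rm sw})$ otherwise. Let $U_j$ be the closed support of $\pi_j$.

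Given *hints* $v_j\in\mathbb R^{d_0}$ for the leaves, define
$$\Psi_v(x)=\Phi(x)+\sum_{\text{blocks }y}R_y\,\zeta(y/R_y)-\kappa\sum_{j\in\mathcal J}\pi_j(x)\langle v_j,\Pi(x^0)\rangle,\tag{6}$$
where $R_y$ is the radius of the level of $y$.

**Lemma 1.** For a small absolute constant $\kappa>0$, the following hold.

(a) The sets $U_j$ are disjoint, and $\sum_{l\ne j}\operatorname{dist}(U_j,U_l)^{-2}\le C$.

(b) If all $\|v_j\|\le15$, then $\Psi_v\ge-CT$, $\Psi_v(0)\le0$, $\|\nabla\Psi_v\|\le C\sqrt T$ and $\|\nabla^2\Psi_v\|\le C$.

(c) Let $j\ge2$. If $x$ touches neither $j-1$ nor $j$, then setting $u_j$ to zero, together with $v_j$ if $j$ is a leaf, does not change $\nabla\Psi_v(x)$. If $j\ge2$ is a leaf, every point of $U_j$ touches $j-1$. For any leaf $j$ not touched by $x$, setting only $u_j$ to zero does not change $\nabla\Psi_v(x)$.

(d) Suppose $\|u_j\|\ge0.99$ for all keys and $\|v_j-u_j\|\le0.01$ for all leaves. If $x$ does not touch key $N$, then $\|\nabla\Psi_v(x)\|\ge\kappa/10$.

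*Proof.* (a) If the lowest common ancestor of $j$ and $l$ has level $k$, its switch score differs by at least $0.02$ between $U_j$ and $U_l$. Their distance is therefore at least $0.02R_k$. There are $2^{k-1}$ such leaves $l$, and (4) applies.

(b) A level-$k$ score has gradient $O(1/R_k)$ and Hessian $O(1/R_k^2)$. Let $G_k$ and $G_k'$ be the suprema of the gradient and Hessian norms of level-$k$ potentials. The brackets in (5) have size $O(2^k)$, gradient at most $G_{k-1}+C$, and Hessian at most $G'_{k-1}+C/R_k$. They enter as a convex combination, so
$$G_k\le G_{k-1}+C\frac{2^k}{R_k},\qquad G'_k\le G'_{k-1}+C\frac{G_{k-1}+1}{R_k}+C\frac{2^k}{R_k^2}.$$
By (4), $G_k\le C2^k/R_k$ and then $G_H'\le C$.

Since $\sum_k1/R_k\le4$, each $\pi_j$ has bounded first and second derivatives. By (a), so does the hint term in (6). The middle term of (6) is nonnegative, with gradient at most $\sqrt{2H+1}$ and bounded Hessian. This proves (b). Fix $\kappa\le1/2$ so that the hint term has gradient at most $0.05$ whenever all $\|v_j\|\le2$.

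(c) All cutoffs are constant on $(-\infty,0.1]$. A leaf score occurs only inside a cutoff. Any other score $s_j$ occurs outside a cutoff only in a term multiplied by $\chi(s_{j-1})$. For a leaf $j\ge2$, the gate $\pi_j$ contains the factor $\chi_+(s_{j-1})$.

(d) If some block has $\|y\|\ge2R_y$, the first two terms of (6) have radial derivatives $0$ and $1$ in that block. The gradient then has norm at least $0.95$. We may therefore assume $\|y\|<2R_y$ for all blocks, which gives $\psi(x)=1$.

Regard $\Phi$ as a function of the scores. We claim that a tree whose exit score is below $0.3$ has a key $j$ with $s_j<0.3$, such that $\partial\Phi/\partial s_l=0$ for all other keys $l$ on the same block, and one of the following holds:

1. $j$ has level $k\ge1$ and $\partial\Phi/\partial s_j\le-R_k$;
2. $j$ is a leaf, $\partial\Phi/\partial s_j\le0$, and all its ancestor factors $\chi_\pm$ equal $1$.

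This is trivial at level $0$. At level $k$ there are three cases.

- If $0.2<s_{\rm sw}<0.3$, take the switch key. Every term of $\partial\Phi/\partial s_{\rm sw}$ is nonpositive, because the second bracket is at most the first. The $\chi_0$ term is at most $-R_k$.
- If $s_{\rm sw}\le0.2$, take the switch key when $s'\ge0.3$. Otherwise apply the claim to the first subtree. The keys of the second subtree have zero derivative. The added term in the first bracket can only decrease the derivative in $s'$, and that key is the only key of the first subtree on its block.
- If $s_{\rm sw}\ge0.3$, take the exit key when $s''\ge0.3$. Otherwise apply the claim to the second subtree in the same way.

Now consider the block of this key and rescale it to radius $1$. In case 2, the block gradient of $\Psi_v$ is
$$\nabla\zeta(y)-D\Pi(y)^\top b,\tag{7}$$
with $b=\kappa v_j+\lambda u_j$ for some $\lambda\ge0$. In case 1, it is within $0.05$ of (7), with $b=\lambda u_j$ and $\lambda\ge1$.

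We show that (7) has norm at least $0.15\min\{1,\|b\|\}$. If $\|y\|\le1/2$, it equals $-b$. Otherwise $r\ge1/2$, and $s_j<0.3$ forces the angle $\vartheta$ between $b$ and $y$ to satisfy $\cos\vartheta\le0.8$. If $|\cos\vartheta|\le0.8$, the tangential part has norm $(r/\|y\|)\|b\|\sin\vartheta\ge0.15\|b\|$. If $\cos\vartheta<-0.8$, the radial part is at least $1-r'+0.8r'\|b\|$. This gives (d) in both cases. ∎

**The random dataset.** For each key, draw an independent standard Gaussian $\theta_j$ in its block, of dimension $d_{(j)}\in\{d_0,d_1\}$. Set
$$u_j=\theta_j/\max\{\|\theta_j\|,\sqrt{d_{(j)}}\}.$$
Independently for each sample $i$, draw $\Xi_i=(z_i,B_i,(\xi_{ij})_{j\in\mathcal J})$ with independent components. Here $z_i\sim\mathcal N(0,I_d)$, $\xi_{ij}\sim\mathcal N(0,I_{d_0})$, and $B_i=(X_i+X_i^\top)/\sqrt2$ for a standard Gaussian $d\times d$ matrix $X_i$. Let $\gamma$ be the law of $\Xi_i$. With $v_{ij}=(\theta_j+\xi_{ij})/\sqrt{d_0}$, define
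$$F_i(x)=\Psi_{v_i}(x)+\frac{\psi(x/2)}{\sqrt{d_0}}\Big(\sqrt T\langle z_i,x\rangle+\tfrac12x^\top B_ix\Big).\tag{8}$$
The second term is the *mask*.

Call $\theta$ or $\Xi_i$ *regular* if each of its components has norm at most $5\sqrt d$, using the operator norm for $B_i$. By Gaussian concentration, all of them are regular except with probability $n^{-20}$. A regular mask has value $O(T)$, gradient $O(\sqrt T)$ and Hessian $O(1)$. Hence, for a large absolute constant $C_0$,
$$\ell_i(w)=\frac{F_i(\sqrt Tw)+C_0T}{2C_0T}\tag{9}$$
belongs to $\mathcal L$ whenever $\theta$ and $\Xi_i$ are regular.

To define the scheme on irregular data, project each input of (1) onto the unit ball. Write $x_t=\sqrt Tw^t$. Let $\tau_j$ be the first $t\le M+1$ at which $x_t$ touches key $j$, or $\infty$ if there is none. Put
$$t_0=0,\qquad t_j=\min\{\tau_j,\dots,\tau_N,M+1\}-1.$$
Given $\theta$, these are nondecreasing stopping times for $\mathcal F_t=\sigma(y^{0:t})$.

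### C. Knowledge of a Mask Cannot Help in Many Stages

Fix $\theta$ and one sample, and drop the index $i$. The gradient $\nabla F(x)$ is a deterministic vector plus $g(x)/\sqrt{d_0}$, where $g(x)$ is linear in $\Xi$. If $x\notin U_j$, then $g(x)$ does not involve $\xi_j$. If $x\in U_j$, then
$$g(x)=\sqrt Tz+Bx+J\xi_j,\qquad\|J\|\le C,\qquad TI\preceq\operatorname{Cov}g(x)\preceq CT\,I,\tag{10}$$
for a deterministic matrix $J=J(x)$.

Let $\|\cdot\|_\gamma$ denote the $L^2(\gamma)$ norm. For $h\in L^2(\gamma)$, define
$$\eta_{j,x}=\xi_j-\mathbb E_\gamma[\xi_j\mid g(x)],\qquad\mathcal P_{j,x}h=\mathbb E_\gamma[\eta_{j,x}\,h\mid g(x)].$$
The vector $\eta_{j,x}$ is independent of $g(x)$ and has covariance at most $I$. This and (10) give, for every $x$,
$$\|\mathcal P_{j,x}h\|^2\le\mathbb E_\gamma[h^2\mid g(x)],\qquad\operatorname{Cov}\big(\mathbb E_\gamma[\xi_j\mid g(x)]\big)\preceq\frac CT\,I.\tag{11}$$
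Thus $\mathsf N_j(h)=\sup_{x\in U_j}\|\mathcal P_{j,x}h\|_\gamma$ is a continuous seminorm. We set it to zero if $U_j$ is empty.

**Lemma 2.** For every $h\in L^2(\gamma)$, $\ \sum_{j\in\mathcal J}\mathsf N_j(h)^2\le C\|h\|_\gamma^2$.

*Proof.* Take $x\in U_j$ and $x'\in U_l$ with $j\ne l$. Write $g,\eta$ and $g',\eta'$ for the corresponding vectors. Let $G,G'$ be $g,g'$ normalized to identity covariance. Put $\Sigma=\operatorname{Cov}(G,G')$ and $\varsigma=\|\Sigma\|$.

*Step 1: correlation.* Choose $a\ne0$ and $b$ attaining the largest correlation, scaled so that
$$s^2:=\operatorname{Var}(\langle a,g'\rangle-\langle b,g\rangle)=(1-\varsigma^2)\operatorname{Var}\langle a,g'\rangle\le CT(1-\varsigma)\|a\|^2.$$
We have $\operatorname{Var}\langle a,Bx\rangle=\|a\|^2\|x\|^2+\langle a,x\rangle^2$. The independent contributions of $z$ and $B$ therefore give
$$s\ge\sqrt T\|a-b\|,\qquad s\ge\|a\|\|x-x'\|-\sqrt2\,\|a-b\|\|x\|.$$
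Since $\|x\|\le6\sqrt T$, we get $\|a\|\|x-x'\|\le10s$. Hence
$$T(1-\varsigma)\ge c\|x-x'\|^2.\tag{12}$$

*Step 2: cross terms.* Write $\eta=\xi_j-QG$ and $\eta'=\xi_l-Q'G'$, where $\|Q\|,\|Q'\|\le C/\sqrt T$. Then
$$A:=\operatorname{Cov}(\eta,G')=-Q\Sigma,\quad A':=\operatorname{Cov}(\eta',G)=-Q'\Sigma^\top,\quad\operatorname{Cov}(\eta,\eta')=Q\Sigma Q'^\top.$$
Let $\varphi,\varphi':\mathbb R^d\to\mathbb R^{d_0}$ be polynomials. Gaussian integration by parts, first in $\eta$ and then in $\eta'$, gives
$$\mathbb E\langle\varphi(G),\eta\rangle\langle\varphi'(G'),\eta'\rangle=\mathbb E\,\varphi(G)^\top Q\Sigma Q'^\top\varphi'(G')+\mathbb E\operatorname{tr}\big[A^\top D\varphi(G)\,A'^\top D\varphi'(G')\big].$$
The first term is at most $(C/T)\|\varphi\|_\gamma\|\varphi'\|_\gamma$ in absolute value.

For the second, expand $\varphi=\sum_m\varphi_m$ by Hermite degree. The Jacobian $D\varphi_m$ has degree $m-1$, and its mean squared Frobenius norm is $m\|\varphi_m\|_\gamma^2$. Hermite components in $G$ and $G'$ are orthogonal if their degrees differ, and have absolute correlation at most $\varsigma^m$ if both have degree $m$ [26, Ch. 4]. The second term is thus bounded in absolute value by
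$$\frac CT\sum_{m\ge1}m\varsigma^{m-1}\|\varphi_m\|_\gamma\|\varphi'_m\|_\gamma.$$
Using $m\varsigma^{m-1}\le1/(1-\varsigma)$ and (12), we conclude that
$$\big|\mathbb E\langle\varphi(G),\eta\rangle\langle\varphi'(G'),\eta'\rangle\big|\le\frac{C\|\varphi\|_\gamma\|\varphi'\|_\gamma}{\|x-x'\|^2}.\tag{13}$$
Since $\mathbb E\langle\varphi(G),\eta\rangle^2\le\|\varphi\|_\gamma^2$, this extends to all square-integrable $\varphi,\varphi'$.

*Step 3: summation.* Pick any points $x^{(j)}\in U_j$. Let $\varphi^{(j)}=\mathcal P_{j,x^{(j)}}h$ and $Y=\sum_j\langle\varphi^{(j)},\eta_{j,x^{(j)}}\rangle$. By (13) and Lemma 1(a), $\|Y\|_\gamma^2\le C\sum_j\|\varphi^{(j)}\|_\gamma^2$. On the other hand,
$$\sum_j\|\varphi^{(j)}\|_\gamma^2=\mathbb E_\gamma[hY]\le\|h\|_\gamma\|Y\|_\gamma.$$
Combine these and take the supremum over the points. ∎

### D. The Influence of One Sample

Fix regular values of $\theta$ and of all samples except sample $i$. Let $P_\Xi$ be the law of the view when sample $i$ has parameter $\Xi$. We use $P_0$ as a reference law, with expectation $\mathbb E_0$. Write $g_t=g(x_t)$.

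By (1), each slot multiplies the likelihood ratio by a factor that depends on $\Xi$ only through $g_t$. The next lemma keeps this structure while making the ratio bounded.

**Lemma 3.** There are jointly measurable $P_0$-martingales $\Lambda_t(\Xi)$, with $\Lambda_0=1$ and $0\le\Lambda_t\le C$, and decreasing sets $A_t$ of parameters determined by $\mathcal F_{t-1}$, such that
$$\Lambda_t-\Lambda_{t-1}=\mathbf 1_{A_t}\Lambda_{t-1}\,\lambda_t(g_t),\qquad\Lambda_{t-1}\ge1/6\ \text{ on }A_t.\tag{14}$$
Here $\lambda_t$ is a function determined by $\mathcal F_t$. The value $\Lambda_t(\Xi)$ depends on $\Xi$ only through $g_1,\dots,g_t$ and whether $\Xi$ is regular. For irregular $\Xi$, $\Lambda_t=1$. For regular $\Xi$,
$$\operatorname{TV}(P_\Xi,\Lambda_MP_0)\le C\delta,\qquad P_0(\Xi\notin A_{M+1})\le C\delta,\qquad\mathbb E_0(\Lambda_M-1)^2\le C\varepsilon^2.$$

*Proof.* We start with an exit estimate. Suppose $P$ and $P'$ satisfy the first inequality of (3) in both directions. Let $E$ be the event that their likelihood ratio process $dP/dP'$ first leaves $[1/6,6]$ upward. Then
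$$6P'(E)\le P(E)\le eP'(E)+\delta,$$
so $P(E)\le2\delta$ and $P'(E)\le\delta/3$. Downward exits are symmetric. Thus an exit has probability at most $3\delta$ under either law.

Let $r_t(g_t)$ be a jointly measurable density of the absolutely continuous part of the slot-$t$ kernel under $\Xi$, relative to the kernel under $0$. Set
$$\tilde r_t=r_t\mathbf 1\{r_t\le36\},\qquad\lambda_t=\tilde r_t-\mathbb E_0[\tilde r_t\mid\mathcal F_{t-1}].$$
Then $\tilde r_t\le1+\lambda_t\le37$, and $\bar\Lambda_t=\prod_{s\le t}(1+\lambda_s)$ is a nonnegative $P_0$-martingale.

Let $\Xi$ be regular. If the ratio $\prod_{s\le t}r_s$ never exits, then every $r_t\le36$, so $\bar\Lambda_M\ge\prod_tr_t$. The exit estimate gives $\operatorname{TV}(P_\Xi,\bar\Lambda_MP_0)\le3\delta$. The laws $\bar\Lambda_MP_0$ and $P_0$ therefore satisfy the first inequality of (3) with $10\delta$ in place of $\delta$. Hence $\bar\Lambda$ exits with probability at most $30\delta$ under either of them.

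Let $A_t$ be the set of regular $\Xi$ for which $\bar\Lambda_s\in[1/6,6]$ for all $s<t$, and define $\Lambda$ by (14). For regular $\Xi$, this is $\bar\Lambda$ stopped at its first exit, so $\Lambda\le222$. The first two estimates follow. Finally, boundedness and the triangle inequality give
$$\mathbb E_0(\Lambda_M-1)^2\le C\,\mathsf H^2(\Lambda_MP_0,P_0)\le C(\varepsilon^2+\delta)\le C\varepsilon^2.\qquad∎$$

**Lemma 4.** For each leaf $j$, let $V_j\in\mathbb R^{d_0}$ be a function of $\theta$ and $y^{0:t_j}$ with $\|V_j\|\le1$. Then, for every sample $i$,
$$\sum_{j\in\mathcal J}\mathbb E\langle V_j,\xi_{ij}\rangle\le C\big(\varepsilon+\delta T\sqrt d\big).$$

*Proof.* By Cauchy–Schwarz, irregular parameters contribute $O(T\sqrt d\,n^{-10})=O(\varepsilon)$. We may therefore condition as at the start of this appendix. Replacing $P_\Xi$ by $\Lambda_M(\Xi)P_0$ changes the sum by at most $C(\varepsilon+\delta T\sqrt d)$. By optional stopping, the new sum equals
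$$\sum_j\mathbb E_0\langle V_j,Z_j\rangle,\qquad Z_j=\mathbb E_\gamma[\xi_j\Lambda_{t_j}].$$
It suffices to prove $\sum_j\mathbb E_0\|Z_j\|\le C\varepsilon$.

For $t\le t_{j-1}$, Lemma 1(c) gives $x_t\notin U_j$. Thus $\Lambda_{t_{j-1}}$ is an even function of $\xi_j$. Writing $\Delta\Lambda_t=\Lambda_t-\Lambda_{t-1}$, we obtain
$$Z_j=\sum_{t\in I_j}Y_{j,t},\qquad Y_{j,t}=\mathbb E_\gamma[\xi_j\Delta\Lambda_t],\qquad I_j=(t_{j-1},t_j].$$
The windows $I_j$ are disjoint and predictable, and the $Y_{j,t}$ are martingale differences in $t$.

*Step 1: one slot.* Fix $t\in I_j$. Put
$$\Gamma=\mathbf 1_{A_t}\Lambda_{t-1},\qquad\mathcal P=\mathcal P_{j,x_t},\qquad q=\gamma(A_t\mid g_t),\qquad\omega=\gamma(A_{M+1}^c).$$
By (14), the factor $\lambda_t$ can be taken out of a conditional expectation given $g_t$. This is the step that uses memorylessness. It gives
$$Y_{j,t}=\mathbb E_\gamma\big[\mathbb E_\gamma[\xi_j\mid g_t]\,\Delta\Lambda_t\big]+\mathbb E_\gamma[\lambda_t\,\mathcal P\Gamma].\tag{15}$$
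By (11), the first term has norm at most $CT^{-1/2}\|\Delta\Lambda_t\|_\gamma$.

For the second term, (14) gives $\mathbb E_\gamma[q\lambda_t^2]\le36\|\Delta\Lambda_t\|_\gamma^2$. Also $\|\mathcal P\Gamma\|^2\le Cq$ by (11), and $\gamma(q<1/2)\le2\omega$ by Markov's inequality. Hence, with $0/0=0$,
$$\mathbb E_\gamma\big[\|\mathcal P\Gamma\|^2/q\big]\le2\|\mathcal P\Gamma\|_\gamma^2+C\omega.$$
By Cauchy–Schwarz, the second term of (15) has norm at most $C\|\Delta\Lambda_t\|_\gamma(\|\mathcal P\Gamma\|_\gamma+\sqrt\omega)$.

Since $\mathcal P$ is a contraction,
$$\|\mathcal P\Gamma\|_\gamma\le\|\mathcal P\Lambda_{t_{j-1}}\|_\gamma+\|\Lambda_{t-1}-\Lambda_{t_{j-1}}\|_\gamma+C\sqrt\omega.$$
If $x_t\in U_j$, the first term is at most $\mathsf N_j(\Lambda_{t_{j-1}})$. Otherwise it vanishes, because $g_t$ does not involve $\xi_j$ and $\Lambda_{t_{j-1}}$ is even in $\xi_j$. We have shown that $\|Y_{j,t}\|\le C\beta_j\|\Delta\Lambda_t\|_\gamma$ on every path, where
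$$\beta_j=T^{-1/2}+\mathsf N_j(\Lambda_{t_{j-1}})+\max_{t_{j-1}\le t\le t_j}\|\Lambda_t-\Lambda_{t_{j-1}}\|_\gamma+\sqrt\omega.$$

*Step 2: all stages.* Let $S_j^2=\sum_{t\in I_j}\|\Delta\Lambda_t\|_\gamma^2$. Orthogonality of martingale increments and Lemma 3 give
$$\sum_j\mathbb E_0S_j^2\le\mathbb E_0\|\Lambda_M-1\|_\gamma^2\le C\varepsilon^2.$$
Moreover, $\sum_j\mathbb E_0\beta_j^2\le C$, as we check term by term.

- The first term contributes $1$.
- For the second, Jensen's inequality and Lemma 2 give $\sum_j\mathbb E_0\mathsf N_j(\Lambda_{t_{j-1}})^2\le\mathbb E_0\sum_j\mathsf N_j(\Lambda_M)^2\le C$.
- By Doob's inequality, the third contributes at most $4\sum_j\mathbb E_0S_j^2$.
- The fourth contributes $T\,\mathbb E_0\omega\le CT(\delta+n^{-20})\le C$.

Davis's inequality states that Hilbert-valued martingale differences satisfy $\mathbb E\|\sum_tY_t\|\le C\,\mathbb E(\sum_t\|Y_t\|^2)^{1/2}$, with an absolute constant [27]. Therefore
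$$\sum_j\mathbb E_0\|Z_j\|\le C\sum_j\mathbb E_0[\beta_jS_j]\le C\Big(\sum_j\mathbb E_0\beta_j^2\Big)^{1/2}\Big(\sum_j\mathbb E_0S_j^2\Big)^{1/2}\le C\varepsilon.\qquad∎$$

### E. Proof of Theorem 3

Assume that $T/n$ is below a small absolute constant and that the scheme has error less than $\kappa/(80C_0\sqrt T)$. We show that $T\le C_1n\varepsilon/\sqrt d$ for an absolute constant $C_1\ge1$. Realize the kernels as functions of independent uniform variables, so that runs on different datasets are coupled.

*Step 1: the keys are touched in order.* The average of the $F_i$ is $\Psi_{\bar v}$ plus the average mask, where $\bar v_j=\frac1n\sum_iv_{ij}$. Since $d_1\ge cd/\log n$, Gaussian concentration shows that, with probability at least $0.99$:

- all parameters are regular;
- the hypotheses of Lemma 1(d) hold for $\bar v$;
- the average mask has gradient at most $C\sqrt{T/n}\le\kappa/20$ everywhere.

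On this event, (9) gives $\|\nabla f\|\ge\kappa/(40C_0\sqrt T)$ at every point that does not touch key $N$. By Markov's inequality, $\Pr(\tau_N<\infty)\ge0.49$.

For $j\ge2$, consider the run in which $u_j$ is set to zero, together with all $v_{ij}$ if $j$ is a leaf. Its queries are independent of $\theta_j$. Each touches the original key $j$ with probability at most $e^{-d_1/200}$. If $\tau_j<\infty$ and $\tau_j\le\tau_{j-1}$, then by Lemma 1(c) this run agrees with the true run through the query $x_{\tau_j}$.

The probability that this happens for some $j$ is at most $3T(M+1)e^{-d_1/200}\le0.01$, by the assumptions on $d$ and $M$. Hence the event
$$\mathcal E=\{\tau_1<\dots<\tau_N<\infty\}$$
has probability at least $0.4$.

*Step 2: touching a leaf requires correlation with the samples.* Fix a leaf $j$. We select its first touch smoothly. With $\lambda=d_0/1000$, put
$$a_t=\min\{1,e^{\lambda(s_j(x_t)-0.1)}\},\qquad b_t=a_t\prod_{s<t}(1-a_s),\qquad V_j=\sum_{t\le t_j+1}b_t\,\Pi(x_t^0).$$
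Then $\sum_tb_t\le1$, so $V_j$ satisfies the hypothesis of Lemma 4. On $\mathcal E$, the weights in $V_j$ sum to $1$. Queries with $s_j(x_t)<0.05$ have total weight at most $(M+1)e^{-\lambda/20}$. Since $\theta_j=\max\{\|\theta_j\|,\sqrt{d_0}\}\,u_j$,
$$\mathbb E\langle V_j,\theta_j\rangle\ge\big(0.05\Pr(\mathcal E)-3(M+1)e^{-\lambda/20}\big)\sqrt{d_0}\ge0.015\sqrt{d_0}.\tag{16}$$

We have $b_t=0$ for $t>\tau_j$. The sum defining $V_j$ can therefore be extended to $t\le t_{j+1}+1$, a limit defined by the later keys. By Lemma 1(c), we obtain the same $V_j$ from the queries of the run in which only $u_j$ is set to zero, keeping the original $u_j$ in the weights.

Condition on $(v_{ij})_{i\le n}$, the scheme's randomness, and all parameters other than $\theta_j$ and $(\xi_{ij})_{i\le n}$. These queries and the summation limit are now fixed. Thus $V_j$ is a bounded Lipschitz function of $\theta_j$, through the weights alone.

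The map $\theta_j\mapsto u_j$ is $d_0^{-1/2}$-Lipschitz, so $\|\nabla a_s\|\le\lambda a_s/\sqrt{d_0}$. Also $\sum_t|\partial b_t/\partial a_s|\le2\prod_{s'<s}(1-a_{s'})$. Consequently,
$$|\operatorname{div}V_j|\le\sum_t\|\nabla b_t\|\le2\lambda/\sqrt{d_0}=0.002\sqrt{d_0}.$$
Conditionally, $\theta_j$ is Gaussian with mean $\frac1{n+1}\sum_i(\theta_j+\xi_{ij})$ and covariance $I/(n+1)$. Integration by parts gives $\mathbb E\langle V_j,\theta_j-\sum_i\xi_{ij}\rangle=\mathbb E\operatorname{div}V_j$. With (16),
$$\sum_i\mathbb E\langle V_j,\xi_{ij}\rangle\ge0.01\sqrt{d_0}.$$

*Step 3: conclusion.* Sum over the $T$ leaves and apply Lemma 4:
$$0.01\,T\sqrt{d/2}\le Cn\varepsilon+Cn\delta\,T\sqrt d.$$
Since $n\delta\le c$, the last term can be absorbed, which gives $T\le C_1n\varepsilon/\sqrt d$.

Now take $T$ to be the power of two in $(C_1n\varepsilon/\sqrt d,\ 2C_1n\varepsilon/\sqrt d]$. Then $T\ge2$, and $T/n\le2C_1/\sqrt d$ is small because $d$ is large. For this $T$ the assumed error bound is impossible. The error is therefore at least $\kappa/(80C_0\sqrt T)\ge c(\sqrt d/(n\varepsilon))^{1/2}$. Both parts of the theorem follow from the reduction to (3). ∎

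### F. Proof of Corollary 1

Let $\bar a_t=\sum_kp_ka_{k,t}\le1$. On a dataset with average loss $2h$, run the given server rule with the uplink
$$y^t=\bar a_t\nabla h(w^t)+\mathcal N(0,\sigma_t^2I).$$
This scheme is memoryless, and each slot has sensitivity at most $1/n$. Rényi composition remains valid for adaptively chosen parameters whose sum is always within a fixed budget [28], so the scheme is $\rho$-zCDP. Theorem 3(b) gives $h$ with $2h\in\mathcal L$ and $\mathbb E\|\nabla h(\hat w)\|\ge c(d/(n^2\rho))^{1/4}$.

Define $\ell(x)=\max_w\{h(w)-\frac\mu2\|x-w\|^2\}$. The maximizer is the unique $w$ with $x=w-\nabla h(w)/\mu$, and $\nabla\ell(x)=\nabla h(w)$. The map $x\mapsto w$ is $4/3$-Lipschitz, and $h\le\ell\le h+1/16$. Thus $\ell\in\mathcal L$. Moreover,
$$\|\nabla h(x)\|\le\|\nabla h(w)\|+\tfrac12\|x-w\|\le\tfrac54\|\nabla\ell(x)\|.$$
If every sample equals $\ell$, then $\Delta_k(w)=\nabla h(w)$ for every client. The proximal system therefore produces the same law of $\hat w$ as the scheme above, and the claim follows. ∎
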